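\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}

\begin{document}

\title{Cash-Flow Based Inventory Management with Bankruptcy\\ under Increasing Failure Rate Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small firm that finances its inventory with loans may not survive to the end of its planning horizon. We add bankruptcy and a fixed operating cost to the lost-sales cash-flow model of Katehakis, Melamed and Shi. The owners are paid only at the end and receive nothing after a bankruptcy. They maximize expected terminal equity, the survival probability, or another nondecreasing log-concave payoff of polynomial growth. The value function is then no longer concave. We show that it is log-concave if demands are independent with increasing failure rate (IFR) and the repayment due on a loan is convex, and that a two-threshold policy depending on net worth is then optimal in every period. The result covers a competitive bank that prices default risk, bears a bankruptcy cost nondecreasing in sales, and may refuse to roll over the debt. The IFR condition is exact: every other distribution is the i.i.d.\ demand of an instance, with finite storage and time-varying costs, in which no base-stock policy is optimal. For i.i.d.\ or stochastically increasing IFR demands, posted interest rates and no initial stock, we compute a policy whose survival probability is at least $(1-\epsilon)\mathrm{OPT}-\eta$. The number of operations is polynomial in the horizon, $1/\epsilon$ and $\log(1/\eta)$. Structural results are also given for survival over an infinite horizon and for several products with autoregressive demand.
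\end{abstract}

\section{Introduction}\label{intro}

A startup or a small retailer pays for its stock, rent and wages before it knows its sales. When its cash runs short it borrows, and after a few weak periods it may be unable to repay. This possibility pulls the order quantity in two directions. Limited liability rewards a large order, because the lender bears part of the loss. The value of staying in business can reward a small one. A lender who understands this adjusts the interest rate, or declines to lend.

\citet{KMS} study a firm that borrows at one rate, deposits at a lower rate, and maximizes its expected terminal capital. Their optimal policy compares the firm's net worth with two thresholds. Depending on the outcome, the firm borrows, spends exactly its cash, or keeps a deposit. Their firm continues to trade however large its debt becomes. They propose fixed operating costs and bankruptcy, including rollover risk, as subjects for further research.

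The obstacle is that their analysis rests on concavity of the value function. With bankruptcy the value is zero below the solvency boundary, it may jump at that boundary, and it may be convex above it. Even in one period the objective can have several local maxima.

In this paper we solve the multi-period problem with bankruptcy. We keep lost sales, zero lead time, linear ordering costs and independent demands. The firm fails when its net worth becomes negative or when it cannot obtain the loan that it needs. Its owners then receive nothing. Otherwise they are paid at the end of the horizon. There are four main results.

\begin{enumerate}
\item[a)] If demands have increasing failure rate (IFR), the two-threshold policy is optimal (Theorem \ref{T:main}). This holds for every horizon, for time-varying data, and for every convex repayment schedule. One argument covers expected terminal equity, the survival probability, and all other nondecreasing log-concave payoffs of polynomial growth.
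\item[b)] Under IFR demand the policy remains optimal when a competitive bank sets the terms of each loan (Theorem \ref{T:bank}). Here unsold stock has nonnegative value and the bank's bankruptcy cost is nondecreasing in sales. Both the interest rate and the credit limit are endogenous.
\item[c)] No larger class of demand distributions has the property in a) (Theorem \ref{T:converse}). For each distribution that is not IFR we construct an instance with i.i.d.\ demands, finite storage and time-varying costs in which every net-worth-dependent base-stock policy is suboptimal.
\item[d)] For i.i.d.\ or stochastically increasing IFR demands, posted rates and no initial stock, the two-dimensional dynamic program has a fully polynomial approximation scheme, with relative error $\epsilon$ and an additive error $\eta$ that costs only powers of $\log(1/\eta)$ (Theorem \ref{T:alg}). For the survival probability, the operation count does not depend on prices, interest rates or the scale of demand.
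\end{enumerate}

The main idea is as follows. An IFR demand is a concave function of an exponential random variable, and a firm with lost sales is never hurt by more demand. Written in terms of that exponential variable, the dynamics preserve log-concavity. Bankruptcy multiplies the value function by the indicator of a convex set, which destroys concavity but preserves log-concavity.

Section \ref{lit} discusses earlier work and Section \ref{model} sets up the model. Section \ref{single} shows what bankruptcy changes in one period. Section \ref{multi} contains results a)--c), and Section \ref{alg} contains the algorithm. Section \ref{ext} gives two extensions and Section \ref{concl} lists what remains open. The proofs are in the appendix.

\section{Literature Review}\label{lit}

In the perfect capital market of \citet{MM}, financing has no effect on operations. Two strands of the inventory literature drop that assumption.

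The first strand studies many periods. \citet{CCW} treat a self-financing retailer. \citet{GCS} allow short-term loans and prove that an equity-dependent base-stock policy is optimal, and \citet{KMS} obtain the two-threshold form. These analyses use concave value functions. \citet{LSS} maximize dividends, and in their main model a firm in default pays a penalty and continues. \citet{CR} add fixed ordering and overhead costs to a self-financing model and characterize the optimal policy in part. \citet{ATBJ} maximize the survival probability of a startup. They compare its policy with that of an established firm and show that its order is not monotone in its capital. \citet{CA} treat the survival objective by scenario and sampling methods.

The second strand models default and the lender in detail, mostly over one selling season. See \citet{BZ} and \citet{DH} for limited liability, \citet{XB} for competitively priced debt, and \citet{KZ} for bankruptcy costs. Conditions on the failure rate are a usual way to obtain a unimodal objective in this strand. \citet{ITT} show that the freedom to replenish or liquidate inventory can create costly risk shifting. To our knowledge, neither strand has established the form of the optimal policy over an arbitrary horizon with stock carried forward, borrowing, and a bankruptcy that ends the firm.

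We use several known ideas. The description of IFR laws as concave transforms of the exponential law is classical \citep{BP}, and the preservation of log-concavity under integration is due to \citet{Prekopa}. The closest use of that theorem known to us is by \citet{VO}. They show that the maximal probability of keeping a linear system inside convex sets is log-concave when the noise has a log-concave density. Our dynamics are nonlinear, and the IFR condition is weaker than a log-concave density. The failure-rate argument for the shape of a lender's expected receipts follows \citet{BGG}.

Rounding a value function to geometrically spaced levels is the basis of the approximation scheme of \citet{HKMOS}. That scheme and the one of \citet{HN} concern a scalar state. \citet{CDJ} give a pseudo-polynomial additive scheme for a class of discretely convex programs in fixed dimension. Lemma \ref{L:round} is the step that lets us handle a second state variable in polynomial time.

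\section{Model Formulation}\label{model}

The periods are $n=1,\dots,N$, and the demands $D_n\ge0$ are independent. In period $n$ the unit cost is $c_n>0$, the price is $p_n$, the holding cost is $h_n$, and the deposit and loan rates satisfy $0\le i_n\le\ell_n$. An operating cost $\omega_n\ge0$ is due at the start of the period. Stock levels lie in $X=\{z\in\bR:0\le z\le Z\}$, where the storage capacity $Z$ may be infinite. Unmet demand is lost.

A unit left unsold in period $n$ is worth $\sigma_n=c_{n+1}-h_n$ if $n<N$, and $\sigma_N$ is the salvage value. We assume
\[
\gamma_n:=p_n-\sigma_n>0,\qquad \delta_n:=(1+i_n)c_n-\sigma_n\ge0,
\]
with $\delta_n>0$ if $Z=\infty$. Thus a sale is better than a leftover, and there is no gain from buying a unit only to store it.

The state at the start of period $n$ is $(x,w)$. Here $x$ is the stock and $w$ is the \emph{net worth}, that is, cash plus $c_nx$. Negative cash is debt. The firm raises its stock to $z\ge x$, which leaves it with cash
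\[
m=w-\omega_n-c_nz .
\]
If $m\ge0$, it deposits $m$. If $m<0$, it takes a loan of size $a=-m$ and owes $B_n(z,a)$ at the end of the period. The value $B_n=+\infty$ means that the loan is refused. We assume that $B_n$ is a \emph{convex schedule}: it is jointly convex and lower semicontinuous on $X\times\bR$, and $B_n(z,a)=(1+\ell_n)a$ for $a\le0$. By convexity, $B_n$ is nondecreasing in $a$ and at least $(1+\ell_n)a$.

The basic example is a \emph{posted rate} with a loan limit $L_n\in[0,\infty]$. Then $B_n=(1+\ell_n)a$ for $a\le L_n$, and $B_n=\infty$ otherwise. Other examples are marginal rates that increase with the loan, and limits that grow linearly with the stock pledged.

If all $z$ units are sold, the net worth at the end of the period is
\begin{equation}\label{E:Y}
Y_n(z,w)=\min\{Y_n^D(z,w),Y_n^L(z,w)\},\qquad
Y_n^D=p_nz+(1+i_n)m,\quad Y_n^L=p_nz-B_n(z,-m).
\end{equation}
The minimum equals $Y^D_n$ when $m\ge0$ and $Y_n^L$ when $m\le0$. All three functions are concave, upper semicontinuous and nondecreasing in $w$, with values in $[-\infty,\infty)$. The next state is
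\begin{equation}\label{E:dyn}
x'=(z-D_n)^+,\qquad w'=Y_n(z,w)-\gamma_nx' .
\end{equation}

The firm is \emph{bankrupt} as soon as its net worth is negative. This includes $w'=-\infty$, the case in which it cannot finance its operating cost and its existing debt. A bankrupt firm is wound up and its owners receive zero. Otherwise they receive $u(w)$, where $w$ is the terminal net worth. There are no dividends and no voluntary exit.

A function $f\ge0$ is \emph{log-concave} if $f((1-\lambda)P+\lambda Q)\ge f(P)^{1-\lambda}f(Q)^\lambda$ for all points $P,Q$ and all $0<\lambda<1$. The payoff $u:\bR\to[0,\infty)$ is nondecreasing, right-continuous, log-concave and of at most polynomial growth. It vanishes on $(-\infty,0)$ but not everywhere. The two main cases are terminal equity, $u(w)=w^+$, and survival, $u(w)=\one_{\{w\ge0\}}$. Other examples are a wealth target, a call option on equity, and $(w^+)^k$ for any $k>0$.

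The dynamic program is $V_{N+1}(x,w)=u(w)$ and
\begin{equation}\label{E:DP}
G_n(z,w)=\bE\,V_{n+1}(x',w'),\qquad
V_n(x,w)=\one_{\{w\ge0\}}\sup_{z\in X,\;z\ge x}G_n(z,w),
\end{equation}
where $V_{n+1}(x,-\infty)=0$. We define $G_n^D$ and $G_n^L$ like $G_n$, with $Y_n^D$ and $Y_n^L$ in place of $Y_n$. A policy is \emph{optimal} if it attains the supremum in every period and every solvent state. It is a \emph{base-stock policy} if it chooses $z=\max\{x,S_n(w)\}$ for some functions $S_n$.

\begin{lem}\label{L:reg}
Suppose that $Z<\infty$ or that the demands have finite moments of all orders. Then $V_n$, $G_n$, $G_n^D$ and $G_n^L$ are finite, upper semicontinuous and nondecreasing in $w$, and $V_n$ is nonincreasing in $x$. If $Z=\infty$, then $G_n$, $G_n^D$ and $G_n^L$ tend to zero as $z\to\infty$, uniformly for bounded $w$. In particular, their maxima over $z\ge x$ are attained.
\end{lem}

\section{The Single Period Problem}\label{single}

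Two examples show the effect of bankruptcy. In both, $N=1$, $u(w)=w^+$, the interest rates are zero, and credit and storage are unlimited. We drop the period index.

\medskip\noindent\textbf{Example 1 (concavity fails).}
Let $\sigma<c<p$, let demand be exponential with rate $\nu$, and let $0\le w\le\omega$. With $t=(\omega-w+\delta z)/\gamma$, we have $G(z,w)=(\gamma/\nu)(e^{-\nu t}-e^{-\nu z})^+$. The maximizer is
\[
S(w)=\frac{\omega-w+(\gamma/\nu)\log(\gamma/\delta)}{p-c},
\]
and $V(0,w)$ is a constant multiple of $e^{\nu w/(p-c)}$. So the value is strictly convex in net worth. The firm stocks more than the newsvendor level $\nu^{-1}\log(\gamma/\delta)$, and the poorer it is, the more it stocks.

\medskip\noindent\textbf{Example 2 (the base-stock form fails).}
Let $c=1$, $p=2$, $\sigma=\omega=0$ and $w=1$. Demand is $1$ with probability $0.7$ and $5$ with probability $0.3$. Then $G(z,1)=\bE(1+2\min\{z,D\}-z)^+$ takes the values $1,\,2,\,1.2,\,1.8$ at $z=0,\,1,\,3,\,5$. It is linear between these points and nonincreasing after them. A firm with no stock orders up to $1$. A firm with the same net worth and three units orders up to $5$, because low demand would leave its owners with nothing in any case.

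\section{Optimal Solution for the Multiple Period Problem}\label{multi}

Write $\bar F(z)=\bP(D\ge z)$. A demand $D\ge0$ is \emph{IFR} if $\bar F$ is log-concave on $[0,\infty)$. Constant, uniform, exponential and truncated normal demands are IFR, as are gamma and Weibull demands with shape at least one. A law with an atom below the top of its support, such as a Poisson law, is not IFR in this sense. Throughout, $\cE$ is an exponential random variable with mean one.

\begin{lem}\label{L:IFR}
If $D$ is IFR, then $\psi(t)=\max\{z\ge0:\bar F(z)\ge e^{-t}\}$ is finite, nondecreasing and concave on $[0,\infty)$, and $\psi(\cE)$ has the law of $D$. All moments of $D$ are finite.
\end{lem}

\subsection{The Two-Threshold Policy}

Let $\alpha_n(w)$ be the smallest maximizer of $G_n^L(\cdot,w)$ on $X$, and let $\beta_n(w)$ be the smallest maximizer of $G_n^D(\cdot,w)$. Let $\xi=(w-\omega_n)/c_n$ be the stock level at which the firm has neither a deposit nor a loan.

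\begin{thm}\label{T:main}
\textbf{(The $(\alpha_n,\beta_n)$ policy under bankruptcy.)}
Suppose that every $D_n$ is IFR. Then the following hold in every period.
\begin{enumerate}
\item[i)] The functions $V_n$, $G_n$, $G_n^D$ and $G_n^L$ are jointly log-concave.
\item[ii)] For each $w\ge0$ exactly one of the three cases below occurs, and it is optimal to order
\begin{equation}\label{E:policy}
q_n^*(x,w)=\begin{cases}
(\beta_n(w)-x)^+, & \xi>\beta_n(w),\\[2pt]
(\xi-x)^+, & \alpha_n(w)\le\xi\le\beta_n(w),\\[2pt]
(\alpha_n(w)-x)^+, & \xi<\alpha_n(w).
\end{cases}
\end{equation}
\end{enumerate}
\end{thm}

These are the under-utilization, full-utilization and over-utilization cases of \citet{KMS}. Example 1 shows that bankruptcy can move the thresholds a long way, but under IFR demand it does not change the form of the policy. Part i) also shows that a locally optimal order with positive value is globally optimal.

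\subsection{Competitively Priced Loans and Rollover Risk}\label{bank}

A bank that lends at a posted rate is not compensated for the risk that the firm chooses. We now let the bank price each loan. Assume $\sigma_n\ge0$. A firm that borrows in period $n$ ends the period with assets
\[
A=\sigma_nz+\gamma_n\min\{z,D_n\}.
\]
If the face value of the loan is $B$ and $A\ge B$, the bank receives $B$. If $A<B$, the firm is bankrupt. The bank then takes the assets and pays a cost $b_n(\min\{z,D_n\})$, where $b_n$ is finite, nonnegative and nondecreasing. An example is a fixed administrative cost plus a fraction of the sales revenue.

The bank observes $z$. For a loan $a>0$ it asks the smallest face value whose expected receipts are at least $(1+\ell_n)a$. If there is no such face value, it refuses. The loan includes any debt carried over from the previous period, so a firm with positive net worth can fail because it cannot refinance.

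\begin{thm}\label{T:bank}
Suppose that every $D_n$ is IFR and that loans are priced in this way. Then there are convex schedules $B_n$ that, for every state, order and demand, give the same bankruptcy outcome and the same next state for a surviving firm. Hence Theorem \ref{T:main} holds with competitively priced loans.
\end{thm}

\subsection{Necessity of an Increasing Failure Rate}

Example 2 shows that some condition on demand is needed. The next result identifies that condition, for each payoff separately.

\begin{thm}\label{T:converse}
Fix a payoff $u$ as in Section \ref{model} and a distribution $F$ on $[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[i)] $F$ is IFR.
\item[ii)] Every instance with payoff $u$, finite storage capacity and i.i.d.\ demands of law $F$ has an optimal base-stock policy.
\end{enumerate}
If $F$ is not IFR, then ii) already fails for an instance with zero interest rates, unlimited credit and a constant unit cost. Its horizon, prices, holding costs and operating costs depend on $F$ and $u$.
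\end{thm}

The counterexample places a large payment at the end of a long horizon. Meeting it is a rare event, so the value of net worth in the second period is nearly proportional to $e^{\tau w}$, with $\tau$ as large as we please. The logarithm of the first-period objective is then close to $\log\bar F$ plus an affine function. Any failure of log-concavity becomes a second local maximum.

\section{An Algorithm with a Performance Guarantee}\label{alg}

A uniform grid is poorly suited to this problem. Errors in cash compound with interest, the value function has jumps, and the survival probability may be exponentially small. Our algorithm never rounds cash. It rounds the stock to a demand quantile and the value to a power of $e^{-\theta}$, and it records the net worth needed to reach each value. The first rounding is justified by the following lemma.

\begin{lem}\label{L:round}
Let $\psi\ge0$ be concave and nondecreasing on $[0,\infty)$, and let $D=\psi(\cE)$. Fix $\theta>0$ and a positive integer $M$. Put $d_k=\psi(k\theta)$ and $\hat D=d_{\min\{\lfloor\cE/\theta\rfloor,M\}}$. For $0\le z\le d_M$, let $k$ be the least index with $d_k\ge z$. Then every nonincreasing $f\ge0$ on $[0,d_M]$ satisfies
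\[
e^{-2\theta}\,\bE f\big((z-D)^+\big)\le\bE f\big((d_k-\hat D)^+\big)\le\bE f\big((z-D)^+\big).
\]
\end{lem}

The lemma needs no continuity of $f$, and its bound does not depend on the scale of demand.

Define the capital requirement
\[
C_n(z,y)=\min\{w\ge0:Y_n(z,w)\ge y\}.
\]
Here and below, a minimum over the empty set is $\infty$. The function $C_n(\cdot,y)$ is convex and lower semicontinuous. Under a posted rate it is the maximum of at most four affine functions:
\[
C_n(z,y)=\left(\omega_n+c_nz+\max\Big\{\frac{y-p_nz}{1+i_n},\frac{y-p_nz}{1+\ell_n},-L_n\Big\}\right)^{+}.
\]
Let $\psi_n$ be the function of Lemma \ref{L:IFR} for $D_n$. Let $u\le1$ and $\epsilon,\eta\in(0,1)$.

\medskip\noindent\textbf{Capital Requirement Algorithm}
\begin{description}
\item[STEP 0] Set $\theta=\epsilon/(3N+1)$ and $M=\lceil\theta^{-1}\log((2N+1)/\eta)\rceil$. The indices $j,k,r$ range over $0,\dots,M$. Put $v_j=e^{-j\theta}$, $v_{M+1}=0$, $\pi_j=v_j-v_{j+1}$ and $d_{n,k}=\min\{\psi_n(k\theta),Z\}$. Set $W_{N+1}(x,j)=\min\{w:u(w)\ge v_j\}$ and $n=N$.
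\item[STEP 1] For each $k$, put $x_{kr}=(d_{n,k}-d_{n,r})^+$ and form the step function
\[
H_{n,k}(y)=\sum_{r,j}\pi_r\pi_j\,\one\{y\ge W_{n+1}(x_{kr},j)+\gamma_nx_{kr}\}.
\]
Sort its jumps and store the numbers $T_n(k,j)=\min\{y:H_{n,k}(y)\ge v_j\}$.
\item[STEP 2] For $x\le d_{n,M}$ define the following function, to be evaluated when it is needed:
\[
W_n(x,j)=\min\big\{C_n(z,T_n(k,j)):\ 0\le k\le M,\ x\le z\le d_{n,k}\big\}.
\]
If $n>1$, decrease $n$ by one and return to STEP 1.
\item[STEP 3] Output this policy. In period $n$ and state $(x,w)$, find the least $j$ with $W_n(x,j)\le w$, and order up to a minimizing $z$ in STEP 2. If there is no such $j$, order nothing.
\end{description}

We count as one operation an arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$, a demand quantile or the inverse of $u$, or a minimization of $C_n(\cdot,y)$ over an interval. Under a posted rate this minimization takes a bounded number of arithmetic operations. Under competitive pricing it is a one-dimensional convex problem, which we treat as solved exactly.

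\begin{thm}\label{T:alg}
Suppose that the demands are IFR and stochastically nondecreasing in $n$, for example i.i.d. Suppose that credit is at posted rates or is priced as in Section \ref{bank}, and that the initial stock is zero.
\begin{enumerate}
\item[i)] If $u\le1$, the algorithm uses $O\big(N^5\epsilon^{-4}\log^4(2N/\eta)\big)$ operations. For every initial net worth $w\ge0$, its policy has expected payoff at least $(1-\epsilon)V_1(0,w)-\eta$.
\item[ii)] For terminal equity and a given $w\ge0$, the same guarantee is obtained in $O\big(N^5\epsilon^{-4}\log^4(2NU/\eta)\big)$ operations. Here $U$ is any given number with $U\ge\max\{1,2\bE[\Xi^2]/\eta\}$, where $\Xi=\big(w+\sum_n\gamma_nD_n\big)\prod_n(1+i_n)$.
\end{enumerate}
\end{thm}

\section{Model Extensions}\label{ext}

\subsection{Survival over an Infinite Horizon}

Suppose that the firm maximizes the probability of never going bankrupt, the criterion of \citet{ATBJ}.

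\begin{thm}\label{T:inf}
Let the demands be i.i.d.\ and IFR, and let all costs, prices and convex schedules be constant over time. The maximal probability $V(x,w)$ of surviving forever is log-concave. It is attained by a stationary policy of the form \eqref{E:policy}.
\end{thm}

In particular, the states from which a given survival probability can be achieved form a convex set.

\subsection{Several Products and Autoregressive Demand}

Let several products share one cash account and one convex schedule $B_n(z,a)$, where $z$ is now a vector. Each product has its own capacity and its own parameters, which satisfy the assumptions of Section \ref{model}. The terms $c_nz$, $p_nz$ and $\gamma_nx'$ become inner products. The demand vectors satisfy
\[
D_n=R_nD_{n-1}+Q_n\zeta_n ,
\]
where $D_0\ge0$ is given and the matrices $R_n$ and $Q_n$ have nonnegative entries. All components of all the vectors $\zeta_n$ are independent and IFR. The state is $(x,w,d)$, where $d=D_{n-1}$.

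\begin{thm}\label{T:multi}
In this model $G_n(z,w,d)$ and $V_n(x,w,d)$ are jointly log-concave. There is a vector $S_n(w,d)$ such that ordering up to it is optimal whenever $x\le S_n(w,d)$. With one product, policy \eqref{E:policy} is optimal with thresholds that depend on $(w,d)$.
\end{thm}

\section{Concluding Remarks}\label{concl}

Under IFR demand, the two-threshold policy of \citet{KMS} remains optimal with operating costs, limited liability, competitive loan pricing and rollover risk. No weaker condition on the demand distribution guarantees a base-stock policy in all instances of the model. The representation behind this result also gives a polynomial approximation scheme when demand does not decline over time.

Several questions remain. Fixed ordering costs, dividends and voluntary exit introduce sums or maxima of log-concave functions, and our proof does not cover them. Theorem \ref{T:bank} does not cover a bankruptcy cost that grows with the unsold stock. We also do not know whether Theorem \ref{T:alg} extends to declining demand, where leftover stock can exceed every relevant quantile of the next period's demand.

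\begin{thebibliography}{99}

\bibitem[Archibald et~al.(2002)]{ATBJ}
Archibald, T.~W., L.~C. Thomas, J.~M. Betts, R.~B. Johnston. 2002. Should start-up companies be cautious? Inventory policies which maximise survival probabilities. \emph{Management Science} 48(9) 1161--1174.

\bibitem[Barlow and Proschan(1975)]{BP}
Barlow, R.~E., F. Proschan. 1975. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

\bibitem[Bernanke et~al.(1999)]{BGG}
Bernanke, B.~S., M. Gertler, S. Gilchrist. 1999. The financial accelerator in a quantitative business cycle framework. \emph{Handbook of Macroeconomics} 1C 1341--1393.

\bibitem[Buzacott and Zhang(2004)]{BZ}
Buzacott, J.~A., R.~Q. Zhang. 2004. Inventory management with asset-based financing. \emph{Management Science} 50(9) 1274--1292.

\bibitem[Chao et~al.(2008)]{CCW}
Chao, X., J. Chen, S. Wang. 2008. Dynamic inventory management with cash flow constraints. \emph{Naval Research Logistics} 55(8) 758--768.

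\bibitem[Chen et~al.(2014)]{CDJ}
Chen, W., M. Dawande, G. Janakiraman. 2014. Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. \emph{Operations Research} 62(1) 81--103.

\bibitem[Chen and Archibald(2024)]{CA}
Chen, Z., T.~W. Archibald. 2024. Maximizing the survival probability in a cash flow inventory problem with a joint service level constraint. \emph{International Journal of Production Economics} 270.

\bibitem[Chen and Rossi(2021)]{CR}
Chen, Z., R. Rossi. 2021. A dynamic ordering policy for a stochastic inventory problem with cash constraints. \emph{Omega} 102. arXiv:1912.07438.

\bibitem[Dada and Hu(2008)]{DH}
Dada, M., Q. Hu. 2008. Financing newsvendor inventory. \emph{Operations Research Letters} 36(5) 569--573.

\bibitem[Gong et~al.(2014)]{GCS}
Gong, X., X. Chao, D. Simchi-Levi. 2014. Dynamic inventory control with limited capital and short-term financing. \emph{Naval Research Logistics} 61(3) 184--201.

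\bibitem[Halman et~al.(2009)]{HKMOS}
Halman, N., D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. \emph{Mathematics of Operations Research} 34(3) 674--685.

\bibitem[Halman and Nannicini(2019)]{HN}
Halman, N., G. Nannicini. 2019. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. \emph{SIAM Journal on Optimization} 29(2). arXiv:1811.11680.

\bibitem[Iancu et~al.(2017)]{ITT}
Iancu, D.~A., N. Trichakis, G. Tsoukalas. 2017. Is operating flexibility harmful under debt? \emph{Management Science} 63(6) 1730--1761.

\bibitem[Katehakis et~al.(2016)]{KMS}
Katehakis, M.~N., B. Melamed, J. Shi. 2016. Cash-flow based dynamic inventory management. \emph{Production and Operations Management} 25(9) 1558--1575. arXiv:1509.06460.

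\bibitem[Kouvelis and Zhao(2011)]{KZ}
Kouvelis, P., W. Zhao. 2011. The newsvendor problem and price-only contract when bankruptcy costs exist. \emph{Production and Operations Management} 20(6) 921--936.

\bibitem[Li et~al.(2013)]{LSS}
Li, L., M. Shubik, M.~J. Sobel. 2013. Control of dividends, capital subscriptions, and physical inventories. \emph{Management Science} 59(5) 1107--1124.

\bibitem[Modigliani and Miller(1958)]{MM}
Modigliani, F., M.~H. Miller. 1958. The cost of capital, corporation finance and the theory of investment. \emph{American Economic Review} 48(3) 261--297.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. 1973. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34 335--343.

\bibitem[Vinod and Oishi(2021)]{VO}
Vinod, A.~P., M.~M.~K. Oishi. 2021. Stochastic reachability of a target tube: Theory and computation. \emph{Automatica} 125. arXiv:1810.05217.

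\bibitem[Xu and Birge(2004)]{XB}
Xu, X., J.~R. Birge. 2004. Joint production and financing decisions: Modeling and analysis. Working paper.

\end{thebibliography}

\newpage
\section{Appendix}

We omit the period index when it is fixed. We use the theorem of \citet{Prekopa} in this form: if $f:\bR^a\times\bR^b\to[0,\infty)$ is log-concave and $g(P)=\int f(P,t)\,dt$ is finite for all $P$, then $g$ is log-concave.

\begin{proof}[\textbf{Proof of Lemma \ref{L:reg}}]
We use backward induction. Assume that $V_{n+1}$ has the stated properties and that $0\le V_{n+1}(x,w)\le K(1+w^+)^k\one_{\{w\ge0\}}$ for some constants $K,k$. This holds for $u$. Let $Y$ be any of the three functions in \eqref{E:Y}, and let $G$ be the corresponding expectation. Since $B(z,a)\ge(1+\ell)a$,
\[
w'\le(1+\ell)w^++\gamma\min\{z,D\}-\delta z .
\]
Therefore
\begin{equation}\label{E:bound}
G(z,w)\le K\,\bE\Big[\big(1+(1+\ell)w^++\gamma\min\{Z,D\}\big)^k\,\one\{\gamma D\ge\delta z-(1+\ell)w^+\}\Big].
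\end{equation}
This gives a polynomial bound for $G$ and $V_n$. If $Z=\infty$, then $\delta>0$, and dominated convergence gives the stated limit.

The function $Y$ is upper semicontinuous, and $V_{n+1}$ is upper semicontinuous and nondecreasing in $w$. So $V_{n+1}(x',w')$ is upper semicontinuous in $(z,w)$ for each demand. Fatou's lemma, with the majorant in \eqref{E:bound}, shows that $G$ is upper semicontinuous. As $G\ge0$, its maxima over $z\ge x$ are attained. The monotonicity claims follow directly from \eqref{E:dyn} and \eqref{E:DP}.

Finally, let $(x_j,w_j)\to(x,w)$ and $V_n(x_j,w_j)\to v>0$. Then $w\ge0$ and the maximizers $z_j\ge x_j$ are eventually bounded. A limit point $z\ge x$ satisfies $G_n(z,w)\ge v$. Thus $V_n$ is upper semicontinuous.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:IFR}}]
The function $\Lambda=-\log\bar F$ is convex, nondecreasing and left-continuous, with $\Lambda(0)=0$ and $\Lambda(z)\to\infty$. So $\{z\ge0:\Lambda(z)\le t\}=[0,\psi(t)]$, with $\psi$ finite and nondecreasing. The set $\{(t,z):z\ge0,\ \Lambda(z)\le t\}$ is convex, so $\psi$ is concave. Moreover,
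\[
\bP(\psi(\cE)\ge z)=\bP(\cE\ge\Lambda(z))=\bar F(z).
\]
Concavity gives $\psi(t)\le\psi(1)\max\{1,t\}$, so all moments are finite.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:main}}]
i) The function $V_{N+1}$ is log-concave. Assume that $V_{n+1}$ is, and let $Y$ be any of the three functions in \eqref{E:Y}. For $P=(z,w,t)\in X\times\bR\times[0,\infty)$, put
\[
x'(P)=(z-\psi(t))^+,\qquad w'(P)=Y(z,w)-\gamma x'(P),\qquad f(P)=V_{n+1}(x'(P),w'(P)).
\]
Since $\psi$ is concave, $x'$ is convex. Since $Y$ is concave and $\gamma>0$, $w'$ is concave.

Let $P=(1-\lambda)P_0+\lambda P_1$ with $f(P_0)f(P_1)>0$, so that $w'(P_0)$ and $w'(P_1)$ are finite. By Lemma \ref{L:reg}, $V_{n+1}$ is nonincreasing in $x$ and nondecreasing in $w$. Hence
\[
f(P)\ge V_{n+1}\big((1-\lambda)x'(P_0)+\lambda x'(P_1),\ (1-\lambda)w'(P_0)+\lambda w'(P_1)\big)
\ge f(P_0)^{1-\lambda}f(P_1)^\lambda .
\]
So $f(z,w,t)e^{-t}$, extended by zero, is log-concave. By Lemma \ref{L:IFR}, its integral over $t$ is $G_n$, $G_n^D$ or $G_n^L$, according to the choice of $Y$. Pr\'ekopa's theorem shows that these functions are log-concave.

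Now take two solvent states $(x_j,w_j)$, $j=0,1$, with optimal stock levels $z_j\ge x_j$. A convex combination of the states is solvent, and the same combination of $z_0$ and $z_1$ is feasible there. So log-concavity passes from $G_n$ to $V_n$.

ii) Fix $w\ge0$ and omit it. We have $G\le G^D$ and $G\le G^L$. The first is an equality for $z\le\xi$, and the second for $z\ge\xi$. A log-concave function on an interval is nondecreasing to the left of any maximizer and nonincreasing to its right.

If $\xi<\alpha$, then $G(\alpha)=G^L(\alpha)=\max G^L\ge\max G$, so $\alpha$ maximizes $G$. In the same way, $\beta$ maximizes $G$ if $\xi>\beta$. If both inequalities held, then $\xi$ would lie between two maximizers of $G$ and would be a maximizer too. This would give $G^L(\xi)=G(\xi)=G^L(\alpha)$, contrary to the choice of $\alpha$. So exactly one case occurs.

If $\alpha\le\xi\le\beta$, then $G(z)=G^D(z)\le G^D(\xi)=G(\xi)$ for $z\le\xi$. Likewise $G(z)=G^L(z)\le G^L(\xi)=G(\xi)$ for $z\ge\xi$. So $\xi$ maximizes $G$.

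In each case the target $S$ in \eqref{E:policy} maximizes $G$, and $G$ is nonincreasing to its right. Hence $\max\{x,S\}$ maximizes $G$ over $z\ge x$.

The policy is Borel measurable. Indeed, for $t\in X$ we have $\alpha(w)\le t$ exactly when $\max_{z\le t}G^L(z,w)=\max_zG^L(z,w)$, and both sides are upper semicontinuous in $w$. The same applies to $\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:bank}}]
Write the face value as $B=\sigma z+\gamma t$. If $t>z$, default is certain. If $t\le z$, default occurs exactly when $D<t$, and the bank's expected receipts are $\sigma z+\Pi(t)$, where
\[
\Pi(t)=\gamma\,\bE\min\{t,D\}-\bE\big[b(D)\one_{\{D<t\}}\big],\qquad t\in\bR .
\]
The function $\Pi$ does not depend on $z$. It is left-continuous, and $\Pi(t)=\gamma t$ for $t\le0$.

Let $\bar d\le\infty$ be the top of the support of $D$. The function $\Lambda=-\log\bar F$ is finite, convex and nondecreasing on $[0,\bar d)$, so it is locally Lipschitz there. Its right derivative $\Lambda'$ is nonnegative and nondecreasing. Put $g(t)=\gamma-b(t)\Lambda'(t)$ for $0\le t<\bar d$, and $g(t)=\gamma$ for $t<0$. Then $g$ is nonincreasing. On $(-\infty,\bar d)$ the function $\Pi$ is locally absolutely continuous, with
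\[
\Pi'(t)=\bar F(t)\,g(t)\quad\text{almost everywhere.}
\]
Let $t^*=\sup\{t<\bar d:g(t)>0\}\in[0,\infty]$. Below $t^*$, the derivative is a product of two positive nonincreasing functions, so $\Pi$ is increasing and concave there. Between $t^*$ and $\bar d$ it is nonincreasing, and $\Pi(t)\le\Pi(\bar d)$ for $t>\bar d$. Hence the running maximum of $\Pi$ is $\tilde\Pi(t)=\Pi(\min\{t,t^*\})$, which is finite, concave and nondecreasing.

Define
\[
\phi(v)=\min\{t:\Pi(t)\ge v\}=\min\{t:\tilde\Pi(t)\ge v\}.
\]
The epigraph of $\phi$ is $\{(v,t):\tilde\Pi(t)\ge v\}$, which is closed and convex. Therefore
\begin{equation}\label{E:B}
B(z,a)=\sigma z+\gamma\,\phi\big((1+\ell)a-\sigma z\big)
\end{equation}
is jointly convex and lower semicontinuous. Since $\phi(v)=v/\gamma$ for $v\le0$ and $\sigma\ge0$, it equals $(1+\ell)a$ for $a\le0$. So it is a convex schedule.

Let $a>0$ and $t=\phi((1+\ell)a-\sigma z)$. If $t\le z$, then \eqref{E:B} is the face value that the bank asks. If $t>z$, no face value up to $pz$ is acceptable to the bank, so the loan is refused or default is certain. Under \eqref{E:B} we then have $B>pz$, and bankruptcy is also certain.
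\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:converse}}]
Theorem \ref{T:main} shows that i) implies ii). Suppose that $F$ is not IFR. Then $\bar F$ violates log-concavity at three points. Let the capacity $Z$ be the largest of them. The violation forces $\bar F(Z)>0$, so $\log\bar F$ is finite and not concave on $[0,Z]$. It follows that $\min\{Z,D\}$ is not constant. Let $\mu$ be its mean and $s^2>0$ its variance.

\medskip\noindent\emph{Step 1: an exponential objective with two peaks.}
For $\tau>0$, let $J(z)=\log\bE e^{\tau\min\{z,D\}}$. As $\tau\to\infty$,
\[
J(z)-\tau z=\log\bE e^{-\tau(z-D)^+}\longrightarrow\log\bar F(z).
\]
So we can fix $\tau$ for which $J$ is not concave on $[0,Z]$. The function $J$ is nondecreasing and $\tau$-Lipschitz.

Choose $x_2$ at which $J$ lies strictly below its least concave majorant on $[0,Z]$. There are points $x_1<x_2<x_3$ such that the majorant is affine on $[x_1,x_3]$ and equals $J$ at both ends. Its slope $\kappa_0$ there lies in $(0,\tau)$, since a slope of $0$ or $\tau$ would force $J$ to be affine on $[x_1,x_3]$. The function $J(z)-\kappa_0z$ attains its maximum over $[0,Z]$ at $x_1$ and $x_3$, but not at $x_2$.

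Take $\kappa\in(\kappa_0,\tau)$ close to $\kappa_0$, and put $h=\kappa/\tau\in(0,1)$. Then
\[
g(z)=e^{J(z)-\kappa z}=\bE e^{\tau(\min\{z,D\}-hz)}
\]
satisfies
\begin{equation}\label{E:peaks}
g(x_1)>\max_{x_2\le z\le Z}g(z)>g(x_2).
\end{equation}

\medskip\noindent\emph{Step 2: the instance.}
Take $c_n=1$, zero interest rates and unlimited credit. In period 1 let $h_1=h$ and $p_1=2-h$, so that $\gamma_1=1$ and $\delta_1=h$. For $n\ge2$ let $\sigma_n=1$ and $p_n=1+\rho$, so that $\gamma_n=\rho$ and $\delta_n=0$. Let $\omega_n=0$ for $n<N$. For a parameter $\Sigma>0$, set
\[
\rho=\frac{\Sigma}{s\sqrt{N-1}},\qquad \omega_N=(N-1)\rho\mu+\tau\Sigma^2 .
\]
From initial net worth $Z$, the net worth in period 2 is $Z+\min\{z,D_1\}-hz\in[0,2Z]$. After that, $w'=w-\omega_n+\rho\min\{z,D_n\}$. So it is optimal to stock $Z$ units in periods $2,\dots,N$, and bankruptcy can occur only at the end. For $w\ge0$,
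\[
V_2(x,w)=\bE\,u(w+\Delta_N-\tau\Sigma^2),\qquad \Delta_N=\rho\sum_{n=2}^N\big(\min\{Z,D_n\}-\mu\big).
\]

\medskip\noindent\emph{Step 3: the value is nearly exponential.}
As $N\to\infty$, $\Delta_N$ converges in law to a centered normal variable with variance $\Sigma^2$. By Hoeffding's inequality, each moment of $\Delta_N$ is bounded uniformly in $N$. The payoff $u$ is monotone and of polynomial growth. Hence $V_2(x,w)$ converges to
\[
\frac{1}{\Sigma\sqrt{2\pi}}\int_0^\infty u(v)\,e^{-(v-w+\tau\Sigma^2)^2/(2\Sigma^2)}\,dv
=\frac{e^{-\tau^2\Sigma^2/2}}{\Sigma\sqrt{2\pi}}\;e^{\tau w}\int_0^\infty u(v)\,e^{-\tau v}e^{-(v-w)^2/(2\Sigma^2)}\,dv .
\]
The convergence is uniform on $[0,2Z]$, because the functions are monotone in $w$ and the limit is continuous. As $\Sigma\to\infty$, the last integral converges uniformly on $[0,2Z]$ to $\int_0^\infty u(v)e^{-\tau v}dv\in(0,\infty)$.

Choose first $\Sigma$ and then $N$ large. A positive multiple of $V_2(x,w)$ is then as close to $e^{\tau w}$ as we please, uniformly in $x$ and in $w\in[0,2Z]$. So a positive multiple of $G_1(\cdot,Z)$ is uniformly close to $g$, and \eqref{E:peaks} holds with $G_1(\cdot,Z)$ in place of $g$.

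In state $(x_1,Z)$ every optimal stock level is therefore below $x_2$, and in state $(x_2,Z)$ every optimal stock level is above $x_2$. A base-stock policy would need both $S_1(Z)<x_2$ and $S_1(Z)>x_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L:round}}]
The upper bound holds because $d_k\ge z$ and $\hat D\le D$. For the lower bound, we claim that on the event $\{\cE\ge2\theta\}$,
\begin{equation}\label{E:couple}
(d_k-\hat D)^+\le\big(z-\psi(\cE-2\theta)\big)^+ .
\end{equation}
Let $r=\lfloor\cE/\theta\rfloor\ge2$. If $r\ge k$, the left side is zero. If $r<k$, then $\hat D=d_r$, $z>d_{k-1}$ and $\psi(\cE-2\theta)\le d_{r-1}$. Concavity of $\psi$ gives
\[
d_k-d_r\le d_{k-1}-d_{r-1}\le z-\psi(\cE-2\theta),
\]
which proves \eqref{E:couple}. The event has probability $e^{-2\theta}$, and conditionally on it $\cE-2\theta$ has the law of $\cE$. Applying $f$ to \eqref{E:couple} and using $f\ge0$ off the event gives the lower bound.
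\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:alg}}]
Under competitive pricing we use the schedule \eqref{E:B}. With the schedules fixed, replacing $D_n$ by $\min\{D_n,Z\}$ does not change the dynamics, and $\min\{\psi_n,Z\}$ is concave. We make this replacement, so that Lemma \ref{L:round} applies to the points $d_{n,k}$. The stochastic ordering gives $d_{n,M}\le d_{n+1,M}$. Hence every $W_{n+1}(x_{kr},j)$ is defined, and the stock under the output policy is at most $d_{n,M}$ in period $n$.

\medskip\noindent\emph{Step 1: what the algorithm computes.}
For $v\in[0,1]$, let $[v]$ be the largest of $v_0,\dots,v_{M+1}$ that does not exceed $v$. Then
\[
e^{-\theta}v-v_M\le[v]\le v .
\]
Define $\hat V_n(x,w)=\sum_j\pi_j\one\{w\ge W_n(x,j)\}$. The function $W_n(x,j)$ is nondecreasing in $x$ and nonincreasing in $j$. So $\hat V_n$ is nonincreasing in $x$ and nondecreasing in $w$, and $\hat V_n(x,w)\ge v_j$ exactly when $w\ge W_n(x,j)$. In particular $\hat V_{N+1}=[u]$.

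The index $\min\{\lfloor\cE/\theta\rfloor,M\}$ equals $r$ with probability $\pi_r$. Therefore
\[
H_{n,k}(y)=\bE f_y\big((d_{n,k}-\hat D_n)^+\big),\qquad f_y(x)=\hat V_{n+1}(x,y-\gamma_nx).
\]
The function $f_y$ is nonnegative and nonincreasing, so $H_{n,k}$ is nonincreasing in $k$. Let $k(z)$ be the least index with $d_{n,k}\ge z$, and put $\hat G_n(z,w)=H_{n,k(z)}(Y_n(z,w))$. By the definitions of $T_n$, $C_n$ and $W_n$,
\begin{equation}\label{E:hatV}
\hat V_n(x,w)=\one_{\{w\ge0\}}\max_{x\le z\le d_{n,M}}\big[\hat G_n(z,w)\big],
\end{equation}
and the output policy attains this maximum. Lemma \ref{L:round} gives
\begin{equation}\label{E:sandwich}
e^{-2\theta}\,\bE\hat V_{n+1}(x',w')\le\hat G_n(z,w)\le\bE\hat V_{n+1}(x',w'),
\end{equation}
where $(x',w')$ is the true next state \eqref{E:dyn}. By the upper bound and backward induction, the expected payoff of the output policy is at least $\hat V_1(0,w)$.

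\medskip\noindent\emph{Step 2: large orders gain little.}
We show that $G_n(z,w)\le G_n(d_{n,M},w)+v_M$ for $z>d_{n,M}$. The event $\{D_n>d_{n,M}\}$ has probability at most $v_M$, and $V_{n+1}\le1$. Off this event, for $z\ge d_{n,M}$, the leftover $x'$ increases with $z$, and
\[
w'=\gamma D+\min\{\sigma z+(1+i)m,\ \sigma z-B(z,-m)\}.
\]
The first term in the minimum has slope $-\delta\le0$ in $z$. Under a posted rate, the second has slope $\sigma-(1+\ell)c\le0$ until it drops to $-\infty$. Under \eqref{E:B} it equals $-\gamma\phi(-(1+\ell)m-\sigma z)$, which is also nonincreasing in $z$. So $w'$ is nonincreasing in $z$, and the claim follows from the monotonicity of $V_{n+1}$.

\medskip\noindent\emph{Step 3: the error.}
Suppose that $\hat V_{n+1}\ge aV_{n+1}-a'$ on the domain of $\hat V_{n+1}$, with $0<a\le1$ and $a'\ge0$. By \eqref{E:hatV}, the lower bound in \eqref{E:sandwich} and Step 2,
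\[
\hat V_n\ge e^{-3\theta}aV_n-a'-2v_M .
\]
Since $\hat V_{N+1}\ge e^{-\theta}V_{N+1}-v_M$, we obtain
\[
\hat V_1\ge e^{-(3N+1)\theta}V_1-(2N+1)v_M\ge(1-\epsilon)V_1-\eta .
\]

\medskip\noindent\emph{Step 4: the operation count.}
Each period requires $(M+1)^3$ values $W_{n+1}(x_{kr},j)$, at $O(M)$ operations each. Sorting takes $O(M^3\log M)$ more. The total is $O(NM^4)$, which proves i).

For ii), apply i) to the payoff $\min\{w^+,U\}/U$ with additive tolerance $\eta/(2U)$. Under every policy $w'\le(1+i_n)w+\gamma_nD_n$, so terminal equity is at most $\Xi$. Capping it at $U$ therefore lowers the optimal value by at most $\bE(\Xi-U)^+\le\bE[\Xi^2]/U\le\eta/2$. The output policy has expected terminal equity at least $(1-\epsilon)(V_1(0,w)-\eta/2)-\eta/2$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:inf}}]
Let $V^{(0)}=\one_{\{w\ge0\}}$, and let $G^{(k)}$ and $V^{(k)}$ result from $k$ steps of \eqref{E:DP} with $\sigma=c-h$. Then $V^{(k)}$ is the maximal probability of surviving $k$ periods. Both sequences decrease in $k$. Their limits $G$ and $V$ are log-concave and upper semicontinuous, and $G=\bE V(x',w')$. No policy survives forever with probability above $V$.

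We check that $V(x,w)=\max_{z\ge x}G(z,w)$ for $w\ge0$. The inequality ``$\ge$'' follows by taking limits. For the converse, suppose that $V(x,w)>0$, and let $z_k$ maximize $G^{(k)}(\cdot,w)$ over $z\ge x$. For $k\ge j$,
\[
G^{(j)}(z_k,w)\ge G^{(k)}(z_k,w)\ge V(x,w).
\]
Taking $j=1$ and using Lemma \ref{L:reg} shows that the $z_k$ are bounded. A limit point $z\ge x$ satisfies $G^{(j)}(z,w)\ge V(x,w)$ for every $j$, and so $G(z,w)\ge V(x,w)$.

The corresponding limits $G^D$ and $G^L$ are also log-concave and upper semicontinuous, and they vanish as $z\to\infty$ if $Z=\infty$. The proof of Theorem \ref{T:main} ii) therefore gives a stationary rule of the form \eqref{E:policy} that attains the maximum. Under this rule, the process $V(x_n,w_n)$, set to zero after a bankruptcy, is a martingale. It is bounded by the indicator that the firm is still solvent. So the probability of surviving any finite number of periods is at least $V(x_1,w_1)$, and the same holds for surviving forever.
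\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:multi}}]
Assume that $V_{n+1}(x,w,d)$ is log-concave, upper semicontinuous, nonincreasing in $x$ and nondecreasing in $(w,d)$. Assume also that it vanishes for $w<0$ and is bounded by a polynomial in $(w^+,d)$. This holds for $u$. We have
\[
w'\le(1+\ell)w^++\gamma\cdot D-\delta\cdot z ,
\]
and $\delta\cdot z\to\infty$ as $|z|\to\infty$ within the capacity limits. So the proof of Lemma \ref{L:reg} gives the polynomial bound, semicontinuity, monotonicity in $(x,w)$ and existence of maximizers in period $n$. Raising $d$ raises $D$, lowers $x'$ and raises $w'$. Hence $G_n$ and $V_n$ are nondecreasing in $d$.

Apply Lemma \ref{L:IFR} to each component of $\zeta_n$. Then $D=Rd+Q\psi(t)$, where $t$ is a vector of independent exponential variables. Each component of $D$ is concave in $(d,t)$, because $Q\ge0$. Thus each component of $x'=(z-D)^+$ is convex in $(z,d,t)$, and $w'=Y(z,w)-\gamma\cdot x'$ is concave in $(z,w,d,t)$.

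As in the proof of Theorem \ref{T:main}, the monotonicity of $V_{n+1}$ now makes $V_{n+1}(x',w',D)\exp(-\sum_jt_j)$ log-concave. Integrating over $t\ge0$ shows that $G_n$, $G_n^D$ and $G_n^L$ are log-concave. Maximizing over $z\ge x$ shows that $V_n$ is log-concave, which completes the induction.

Let $S_n(w,d)$ be a maximizer of $G_n(\cdot,w,d)$. It is optimal whenever it is feasible. With one product, the proof of Theorem \ref{T:main} ii) applies for each fixed $(w,d)$.
\end{proof}

\end{document}
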